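# Estimating and Inferring Stimulus-Locked Brain Connectivity Networks Without Aligning the Subjects

Claude

*Autonomous unpublished manuscript*

## Abstract

When several subjects watch the same movie, the covariance between their brains isolates the network that is driven by the stimulus. Existing inference for this network assumes that all subjects respond identically. We allow each subject to have a different sparse network, and allow the responses of different subjects to be related by unknown dense linear maps. With $d$ brain regions, learning these maps takes at least order $d$ scans. We prove that learning the networks takes only about $\sqrt d$ scans. Given three subjects with well-conditioned networks of bounded degree, and any $\varepsilon>0$, a polynomial-time algorithm estimates every precision matrix to error $\theta$ in operator norm from $O\{d^{\varepsilon}(\theta^{-2}+\sqrt d/\theta)\}$ scans. This gives valid tests for the maximum degree and for every other monotone graph property, and it extends to time-varying networks. The sample size is optimal up to the factor $d^\varepsilon$, however many subjects are recruited. With two subjects, no sample size suffices.

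## 1 Introduction

In a natural viewing experiment, the signal measured in each brain is the sum of a response to the stimulus and of activity unrelated to it. The second component is independent across subjects, so it cancels from the covariance between two brains (Hasson et al., 2004; Simony et al., 2016). Tan, Lu, Zhang and Liu (2019) built a graphical model on this observation. They estimate a sparse inverse of the inter-subject covariance matrix and test whether the resulting *stimulus-locked network* has a hub, using a number of scans that is polylogarithmic in the number $d$ of regions.

Their model assumes that the response is the same random vector in every subject. At fine spatial scales this fails, because the same information is laid out differently in different brains (Haxby et al., 2011). The assumption also forces all subjects to share one network, which rules out questions about individual differences.

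The usual remedy is *functional alignment*, in which linear maps between the subjects are estimated first. Examples are hyperalignment (Haxby et al., 2011), the shared response model (Chen et al., 2015), and shared independent component analysis (Richard et al., 2021). The last of these permits general invertible maps and proves identifiability from three subjects under conditions on the noise. An unstructured map cannot be learned from $o(d)$ scans, so in practice the dimension is reduced or the maps are restricted. The closest work on graphical models also imposes structure between the views. Ma, Lu and Liu (2017) assume that the inter-subject block of the joint precision matrix is sparse. Tsai et al. (2022) allow unknown transformations that act within each node.

In this paper, we show that the networks can be learned without learning the maps, from about the square root of the number of scans that alignment requires. We place no structure on the maps beyond a bound on their condition numbers. We also show that the square root cannot be improved, and that three subjects are necessary.

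A $\sqrt d$ threshold is known for one scalar functional in regression, the explained variance, when the design covariance is known (Dicker, 2014; Verzelen and Gassiat, 2018). When that covariance is unknown and well conditioned, the exponent of $d$ tends to one as the accuracy increases (Kong and Valiant, 2018). In our problem the analogue of the design covariance is another subject's signal covariance. It is unknown, and that subject's own data do not identify it. We nevertheless keep the exponent $1/2$ by estimating three sparse networks together.

Our method has two components. The first is a gradient flow for operator scaling (Gurvits, 2004; Kwok, Lau and Ramachandran, 2019). We show that on a triangle of subjects this flow contracts a potential that controls high Schatten norms, at a universal rate and with no spectral gap assumption. The second is a procedure that replaces a dense gradient, known only entrywise, by a sparse matrix with comparable spectral bounds. It is built on the method of Frank and Wolfe (1956) with an approximate linear step (Jaggi, 2013).

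## 2 Subject-Specific Stimulus-Locked Networks

### 2.1 A Statistical Model

Let $\xi$ denote the features of the stimulus at one scan. We model the measurement in subject $a\in\{1,\dots,N\}$ as
$$
X^{(a)}=W_a\xi+E^{(a)},\qquad \xi\sim N_d(0,I),\qquad E^{(a)}\sim N_d(0,L_a), \tag{1}
$$
where $\xi,E^{(1)},\dots,E^{(N)}$ are independent. The loading matrices $W_a\in\mathbb R^{d\times d}$ and the noise covariances $L_a$ are unknown and may be dense. We observe $n$ independent scans. The stimulus-locked network of subject $a$ is the graph of
$$
\Theta_a=\Sigma_a^{-1},\qquad \Sigma_a=W_aW_a^T .
$$
At a fixed time point, the model of Tan et al. (2019) is the case $W_1=\dots=W_N$.

Call a matrix *$s$-sparse* if each row and each column has at most $s$ nonzero entries. Write $\|\cdot\|$ for the operator norm, and let
$$
\mathcal U_{s,M}=\{\Theta=\Theta^T:\ \Theta \text{ is } s\text{-sparse},\ M^{-1}I\preceq\Theta\preceq MI\}.
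$$

**Assumption 1.** For every subject, $\Theta_a\in\mathcal U_{s,M}$ and $\|L_a\|\le M$.

For $a\ne b$, the inter-subject covariance is $C_{ab}=\mathbb E\,X^{(a)}X^{(b)T}=W_aW_b^T$. Inverting it no longer gives the network. For example, when all networks are empty, $C_{12}$ can be any orthogonal matrix. Three subjects identify the networks through $\Sigma_1=C_{12}C_{32}^{-1}C_{31}$, a matrix form of triple collocation (Stoffelen, 1998). However, the sample version of $C_{32}$ is singular when $n<d$.

### 2.2 Inter-Subject Operator Scaling

We work with subjects $1,2,3$; larger groups can be handled in triples. Our starting point is the identity $C_{ab}\Theta_bC_{ba}=\Sigma_a$. For invertible matrices $F_1,F_2,F_3$, define the residuals
$$
R_a=\frac12\sum_{b\ne a}F_a^TC_{ab}F_bF_b^TC_{ba}F_a-I. \tag{2}
$$
They vanish when $F_aF_a^T=\Theta_a$ for all $a$. Let $\hat C_{ab}$ and $\hat C'_{ab}$ be the sample inter-subject covariances from two disjoint batches of $m$ scans. Let $\hat R_a$ be the symmetric part of (2), with $C_{ab}$ replaced by $\hat C_{ab}$ and $C_{ba}$ by $\hat C'_{ba}$.

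Each entry of $\hat R_a$ has error about $m^{-1/2}+\sqrt d/m$. Thus the entries are accurate long before the matrix is accurate in operator norm. We cannot take a step in the direction $\hat R_a$ itself. We use a sparse surrogate $\mathrm{Sparse}(\hat R_a;r,\mathbb I,\delta)$, constructed in Lemma 2, which has size of order $r$, spectrum in the interval $\mathbb I$, and relative accuracy of order $\delta$.

Two further operations are needed. Let $g:\mathbb R\to[(2M)^{-1/2},(2M)^{1/2}]$ be a smooth function that equals $\sqrt x$ on $[1/M,M]$ and equals one outside a compact set. For a symmetric matrix $A$, let $\mathrm{Trim}(A)$ keep $A_{jl}$ if it is among the $s$ largest entries in magnitude of both row $j$ and row $l$, with ties broken by index. The kept entries are clipped to $[-M,M]$, and the others are set to zero.

> **Algorithm 1. Sparse scaling on a triangle of subjects.**
>
> **Input:** accuracy $\theta$; constants $q,L,\gamma,\kappa,\kappa_1,\delta_0,\dots,\delta_{L-1}$ and batch sizes as in Appendix B.1.
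>
> **Initialize:** $\hat\Theta_a=0$ and $\rho=Md^{1/q}$.
>
> **Repeat while $\rho>\theta$:**
> 1. Set $F_a\leftarrow g(\hat\Theta_a)$ for $a=1,2,3$.
> 2. For $t=0,\dots,L-1$, compute $\hat R_1,\hat R_2,\hat R_3$ from two unused batches, and set
> $$V_a\leftarrow\mathrm{Sparse}(\hat R_a;\kappa\rho,[-1,\kappa_1],\delta_t),\qquad F_a\leftarrow F_a\exp(-\gamma V_a/2).$$
> 3. Set $\hat\Theta_a\leftarrow\mathrm{Trim}(F_aF_a^T)$ and $\rho\leftarrow\rho/2$.
>
> **Output:** $\hat\Theta_1,\hat\Theta_2,\hat\Theta_3$.

We call one pass through Steps 1–3 an *epoch*. In counting operations, we treat symmetric eigendecompositions and evaluations of scalar functions as primitives.

### 2.3 Inference on Maximum Degree

For a given subject, say the first, we consider
$$
\begin{aligned}
H_0&:\ \text{every node has at most } k \text{ neighbors in the graph of }\Theta_1,\\
H_1(\theta)&:\ \text{some node } j \text{ has more than } k \text{ neighbors } l \text{ with } |\Theta_{1,jl}|\ge\theta .
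\end{aligned}\tag{3}
$$
The alternative is the signal strength condition of Tan et al. (2019). It places no lower bound on the remaining edges.

We run Algorithm 1 with accuracy $\theta/3$ and form the graph $\hat G$ of pairs $j\neq l$ with $|\hat\Theta_{1,jl}|>\theta/2$. We reject $H_0$ if $\hat G$ has a node of degree greater than $k$. More generally, a graph property is *monotone* if it is preserved when edges are added (see Lu, Neykov and Liu, 2017). We declare such a property present if $\hat G$ has it.

## 3 Theoretical Results

Throughout, $d\ge2$ and $\theta,\alpha\in(0,1)$.

### 3.1 Theoretical Results on Parameter Estimation

The following theorem is our main result.

**Theorem 1.** *For every $s$, $M$ and $\varepsilon>0$ there is a constant $K$ with the following property. Suppose that $N\ge3$, that Assumption 1 holds, and that*
$$
n\ \ge\ K\,d^{\varepsilon}\log(2/\alpha)\left(\frac1{\theta^2}+\frac{\sqrt d}{\theta}\right). \tag{4}
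$$
*Then Algorithm 1 runs in time polynomial in $n$ and $d$, and with probability at least $1-\alpha$,*
$$
\max_{a\le3}\|\hat\Theta_a-\Theta_a\|\le\theta .
$$
*The same conclusion holds for any independent and identically distributed scans such that $\mathbb E\exp(u^TX^{(a)})\le\exp(M|u|_2^2)$ for all $u$, and $\|\mathbb E X^{(a)}X^{(b)T}-W_aW_b^T\|\le\theta d^{-\varepsilon}/K$ for $a\ne b$.*

The error bound holds for every entry of every network at once. No initial estimate is needed, and the loadings need not be random or incoherent. By contrast, the alignment is almost entirely unknown at these sample sizes.

**Proposition 1.** *Let $n<d$. For every estimator $\hat C$ there is a model satisfying Assumption 1 in which $\|C_{12}\|_F^2=d$ and $\mathbb E\|\hat C-C_{12}\|_F^2\ge d-n$.*

The last sentence of Theorem 1 lets us treat networks that change over time. Suppose that each scan has an observed time $Z\in[0,1]$, whose density is Lipschitz and bounded away from zero. Given $Z=z$, suppose that (1) and Assumption 1 hold with matrices $W_a(z)$ and $L_a(z)$. Suppose also that the first two derivatives of $W_a(z)$ have operator norm at most $M$.

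**Corollary 1.** *Fix $\varepsilon>0$ and a compact interval $\mathcal Z\subset(0,1)$, and let $N\ge3$. There is a constant $K$, depending on $s,M,\varepsilon,\mathcal Z$ and the density, such that if*
$$
n\ge Kd^\varepsilon\log\{2/(\alpha\theta)\}\big(\theta^{-5/2}+\sqrt d\,\theta^{-3/2}\big),
$$
*then Algorithm 1 applied to local windows satisfies $\sup_{z\in\mathcal Z}\max_{a\le 3}\|\hat\Theta_a(z)-\Theta_a(z)\|\le\theta$ with probability at least $1-\alpha$.*

The term $\theta^{-5/2}$ corresponds to the rate $n^{-2/5}$ that Tan et al. (2019) obtain for identical responses.

The constant in Theorem 1 grows very quickly with $s$. For the average error over nodes, a simpler estimator has a mild dependence on $s$. Compute $\hat C$ and $\hat C'$ from two halves of the data, and let $(\tilde\Theta_1,\tilde\Theta_2,\tilde\Theta_3)$ minimize
$$
\sum_{a<b}\big\{\operatorname{tr}(\Omega_a\hat C_{ab}\Omega_b\hat C'_{ba})-\log\det\Omega_a-\log\det\Omega_b\big\} \tag{5}
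$$
over $\Omega_1,\Omega_2,\Omega_3\in\mathcal U_{s,M}$. We do not claim that this minimizer is computable in polynomial time.

**Theorem 2.** *Let $N\ge3$ and $n\ge2$. Under Assumption 1, with probability at least $1-e^{-d}$,*
$$
\frac1d\sum_{a\le3}\|\tilde\Theta_a-\Theta_a\|_F^2\le K\sqrt{s\log(nd)}\left(\frac1{\sqrt n}+\frac{\sqrt d}{n}\right),
$$
*where $K$ depends only on $M$.*

### 3.2 Theoretical Results on Topological Inference

We first state the guarantee for the procedure in Section 2.3.

**Theorem 3.** *Under the conditions of Theorem 1, with a larger $K$, the test of (3) has type I error at most $\alpha$ and power at least $1-\alpha$. More generally, with probability at least $1-\alpha$, the following hold for all monotone properties simultaneously. No property that the graph of $\Theta_1$ lacks is declared present. Every property of the subgraph of edges with $|\Theta_{1,jl}|\ge\theta$ is declared present.*

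The next theorem shows that neither the sample size nor the number of subjects can be substantially reduced. Define the *risk* of a test as its largest type I error plus its largest type II error, over the models that satisfy Assumption 1.

**Theorem 4.** *Let $M\ge4$, $k\ge1$, $\min(s,d)\ge k+2$ and $\theta\le1/(4\sqrt{k+1})$.*

*(i) There is a universal constant $c>0$ such that, for every number $N$ of subjects, every test of (3) has risk at least $0.9$ when*
$$
n\le c\left(\frac1{\theta^2}+\frac{\sqrt d}{\theta}\right).
$$

*(ii) If $N=2$, every test of (3) has risk at least one, for every $n$.*

Thus, for fixed $s$ and $M$, the number of scans needed to detect a hub is $d^{o(1)}(\theta^{-2}+\sqrt d/\theta)$ for every $N\ge3$. It is infinite for $N=2$.

## 4 Discussion

For edges of fixed strength, a stimulus-locked network can be learned from polylogarithmically many scans when the subjects respond identically. Learning how different subjects correspond takes at least order $d$ scans. We have shown that learning their networks, without knowing this correspondence, takes $d^{1/2+o(1)}$ scans.

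The results have several limitations. The sparsity of the surrogates increases at each step of an epoch, so the constant in Theorem 1 is a tower of exponentials. Algorithm 1 shows that the optimal exponent is attainable in polynomial time, but we do not propose it for use on data, and we report no numerical study. As in Tan et al. (2019), the scans are independent and the signal covariance has full rank. We also need the noise covariances to be bounded in operator norm.

We do not know whether the factor $d^\varepsilon$ can be replaced by a power of $\log d$. Nor do we know the optimal sample size when only one of the three networks is sparse.

## Appendix A. Preliminaries

We write $\|A\|_p$ for the Schatten norm, which is the $\ell_p$ norm of the singular values. We write $|A|_p$ for the entrywise $\ell_p$ norm, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. Constants $K$ and $c$ may change from line to line. We use Hölder's inequality for both families of norms, together with four standard facts.

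**(F1)** Jensen's inequality applied to the diagonal of $AA^T$ gives $|A|_p\le\|A\|_p$ for $p\ge2$. For $1\le p\le2$, it gives
$$\|A\|_p^p\le\sum_j|A_{j\cdot}|_2^p\le|A|_p^p .$$

**(F2)** By König's edge coloring theorem, the entries of an $S$-sparse matrix $A$ can be partitioned into $S$ matrices $A_i$ that are $1$-sparse. Each satisfies $\|A_i\|_p=|A_i|_p\le\|A\|_p$. In particular, $|A|_p\le S\|A\|_p$.

**(F3)** Let $A$ and $A'$ be symmetric, with orthonormal eigenpairs $(x_i,u_i)$ and $(y_l,v_l)$. Then
$$\operatorname{tr}\{f(A)h(A')\}=\sum_{i,l}\pi_{il}f(x_i)h(y_l),\qquad \pi_{il}=(u_i^Tv_l)^2\ge0 .$$

**(F4)** For any three matrices,
$$\sum_{a<b}\|U_a+U_b\|_F^2=\sum_a\|U_a\|_F^2+\Big\|\sum_aU_a\Big\|_F^2\ge\sum_a\|U_a\|_F^2 .$$

Fact (F4) is where the third subject is used.

## Appendix B. Proof of Results in Section 3.1

Fix $q\in\{6,10,14,\dots\}$ with $q\ge5/\varepsilon$, and let $p=q/(q-1)$. For $x>0$, define
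$$
\phi(x)=(x-1/x)^q,\qquad \chi(x)=x\phi'(x)=q(x-1/x)^{q-1}(x+1/x).
$$
For invertible $F_1,F_2,F_3$, let
$$
G_a=W_a^TF_a,\qquad A_a=G_aG_a^T,\qquad B_a=G_a^TG_a=F_a^T\Sigma_aF_a,\qquad \Phi=\sum_a\operatorname{tr}\phi(B_a).
$$
The matrices $A_a$ and $B_a$ have the same eigenvalues. Since $|x-1|\le|x-1/x|$ and $F_aF_a^T-\Theta_a=W_a^{-T}(A_a-I)W_a^{-1}$, we have
$$
\|B_a-I\|_q\le\Phi^{1/q},\qquad \|F_aF_a^T-\Theta_a\|_q\le M\Phi^{1/q}. \tag{6}
$$
The residual (2) can be written as
$$
R_a=\frac12\sum_{b\ne a}G_a^TA_bG_a-I=(B_a-I)+\frac12\sum_{b\ne a}G_a^T(A_b-I)G_a. \tag{7}
$$

The first lemma shows that the residual is a descent direction for $\Phi$, however ill conditioned the iterates are.

**Lemma 1.** *For all invertible $F_1,F_2,F_3$, we have $\sum_a\langle\chi(B_a),R_a\rangle\ge\Phi/8$.*

The second lemma constructs the surrogate. It is essential that its spectral bounds do not deteriorate as $\delta\to0$.

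**Lemma 2.** *For each $\delta\in(0,1)$ there are a number $S=S(q,\delta)$ and a polynomial-time procedure with the following property. Given a symmetric matrix $\hat R$, a number $r>0$ and a closed interval $\mathbb I\ni0$, it returns an $S$-sparse symmetric matrix $V=\mathrm{Sparse}(\hat R;r,\mathbb I,\delta)$ with spectrum in $\mathbb I$ and $\|V\|_q\le2r$. If a symmetric matrix $R$ has spectrum in $\mathbb I$ and satisfies $\|R\|_q\le r$ and $|\hat R-R|_q\le\delta r$, then $|V-R|_q\le3\delta r$.*

Within an epoch, put $\|A\|_*=\max(\|A\|,\|A\|_q/\rho)$. We call $A$ *compressible* if $\|A\|_*\le K$ and, for every $\eta>0$, some $S$-sparse matrix $\tilde A$ satisfies $\|A-\tilde A\|_*\le\eta$. Here $K$ and the function $\eta\mapsto S$ may depend on the constants fixed so far. They may not depend on $d$, $\rho$, the model parameters or the data.

We have $\|PAQ\|_*\le\|P\|\|A\|_*\|Q\|$, so sums and products of compressible matrices are compressible. By the Weierstrass theorem, compressibility is also preserved under multiplication by a fixed continuous function of a symmetric matrix of bounded norm and bounded sparsity.

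**Lemma 3.** *(i) Suppose that $\hat\Theta_a$ is symmetric and $s$-sparse, with $|\hat\Theta_a|_\infty\le M$ and $\|\hat\Theta_a-\Theta_a\|_q\le\rho$, for $a=1,2,3$. If $F_a=g(\hat\Theta_a)$, then each $B_a-I$ is compressible, and $\Phi\le K_0\rho^q$ for a constant $K_0=K_0(s,M,q)\ge1$.*

*(ii) For every symmetric $A$, we have $\|\mathrm{Trim}(A)-\Theta_a\|_q\le8s\|A-\Theta_a\|_q$.*

**Lemma 4.** *Let $F_1,F_2,F_3$ be fixed, with norms bounded by a constant. Suppose that the scans are sub-Gaussian as in Theorem 1, and that their inter-subject covariances are within $\zeta\le1$ of $W_aW_b^T$ in operator norm. If $m\ge\ell:=\log(2d/\alpha')$, then with probability at least $1-\alpha'$,*
$$
\max_a|\hat R_a-R_a|_\infty\le K\big(\sqrt{\ell/m}+\sqrt d\,\ell/m+\zeta\big).
$$

The lemmas are proved in Appendix C.

### B.1 Proof of Theorem 1

We show that each epoch preserves the invariant $\max_a\|\hat\Theta_a-\Theta_a\|_q\le\rho$. It holds initially, and on termination it gives the theorem. Set
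$$
\tau=(16sM)^{-q},\qquad T=8\log(2K_0/\tau),\qquad \kappa_1=4M^4e^{2T},\qquad \gamma=T/L .
$$
We will choose $\kappa$, then $L$, and then $\delta_0,\delta_1,\dots$ in this order. The constants in Steps 1 and 2 depend only on $(s,M,q)$. In particular, they do not depend on $L$ or on the $\delta_t$.

**Step 1: Spectral bounds.** Every $V_a$ has spectrum in $[-1,\kappa_1]$. Hence, throughout an epoch and for any data,
$$
\|F_a\|^2\le2Me^T,\qquad \|F_a^{-1}\|^2\le2Me^{\kappa_1T}. \tag{8}
$$
So the spectrum of $B_a$ stays in a fixed compact subinterval of $(0,\infty)$. Since $\|C_{ab}\|\le M$, the first bound and (2) show that $R_a$ has spectrum in $[-1,\kappa_1]$. By (6) and (7), there is a constant $\kappa$ such that
$$
\Phi\le K_0\rho^q\quad\Longrightarrow\quad\|R_a\|_q\le\kappa\rho. \tag{9}
$$

**Step 2: One update.** Suppose that $\Phi\le K_0\rho^q$. Drop the index $a$, and let $B(u)=e^{-uV/2}Be^{-uV/2}$ for $0\le u\le\gamma$. The updated matrix is $B(\gamma)$. The derivative of $\operatorname{tr}\phi\{B(u)\}$ at zero is $-\langle\chi(B),V\rangle$.

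We have $\|V\|\le\kappa_1$ and $\|V\|_q\le2\kappa\rho$. Therefore $B(u)-I$, $B'(u)$ and $B''(u)$ have operator norm at most $K$ and Schatten $q$-norm at most $K\rho$. Now differentiate
$$\operatorname{tr}\phi\{B(u)\}=\operatorname{tr}\big[\{B(u)-I\}^q\{I+B(u)^{-1}\}^q\big]$$
twice. Each term has $q$ factors of the three kinds just listed, and its other factors are bounded in operator norm. By Hölder's inequality, the second derivative is at most $K\rho^q$. Thus the updated potential satisfies
$$
\Phi^+\le\Phi-\gamma\sum_a\langle\chi(B_a),V_a\rangle+K_1\gamma^2\rho^q. \tag{10}
$$
Choose $L$ so large that $\gamma\le1$ and $K_1\gamma\le\tau/32$.

**Step 3: The surrogate is as good as the residual.** Assume for now that at every step $t$,
$$
\max_a|\hat R_a-R_a|_\infty\le\delta_t\kappa\rho\,d^{-2/q}. \tag{11}
$$
We prove by induction that, before step $t$, the potential satisfies $\Phi_t\le K_0\rho^q$ and each $B_a-I$ is compressible, with bounds that do not depend on $\delta_t,\delta_{t+1},\dots$. Lemma 3(i) gives the case $t=0$.

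Assume the claim at step $t$. By (9), (11) and Lemma 2,
$$
\|V_a-R_a\|_q\le3\kappa\rho,\qquad |V_a-R_a|_q\le3\delta_t\kappa\rho. \tag{12}
$$
Write $\chi(x)=(x-1)^{q-1}h(x)$, where $h$ is continuous on $(0,\infty)$. Fix $\eta\in(0,1)$. First replace $h$ by a polynomial that is uniformly close to it on the spectral interval from Step 1. Then replace each occurrence of $B_a-I$ by a sparse matrix that is close to it in $\|\cdot\|_*$. A product of $q-1$ matrices has Schatten $p$-norm at most the product of their Schatten $q$-norms. Hence we obtain an $S_t$-sparse matrix $H_a$ with
$$
\|\chi(B_a)-H_a\|_p\le\eta\rho^{q-1},\qquad \|H_a\|_p\le K\rho^{q-1},
$$
where $S_t$ does not depend on $\delta_t$.

Pair $\chi(B_a)-H_a$ with $V_a-R_a$ in the Schatten norms, and pair $H_a$ with $V_a-R_a$ in the entrywise norms. By (F2) and (12),
$$
|\langle\chi(B_a),V_a-R_a\rangle|\le3\kappa(\eta+KS_t\delta_t)\rho^q .
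$$
Choose $\eta$, and then $\delta_t$, so that the sum of these bounds over $a$ is at most $\tau\rho^q/32$. Lemma 1 and (10) now give
$$
\Phi_{t+1}\le(1-\gamma/8)\Phi_t+\gamma\tau\rho^q/16. \tag{13}
$$
In particular, $\Phi_{t+1}\le K_0\rho^q$. The new value of $B_a-I$ is
$$
e^{-\gamma V_a/2}(B_a-I)e^{-\gamma V_a/2}+(e^{-\gamma V_a}-I).
$$
The matrix $V_a$ is $S(q,\delta_t)$-sparse with $\|V_a\|_*\le K$, and the last term is $V_a$ times a continuous function of $V_a$. So the new value is compressible, which completes the induction.

Iterating (13) gives $\Phi_L\le(K_0e^{-T/8}+\tau/2)\rho^q=\tau\rho^q$. By (6) and Lemma 3(ii), the output of the epoch has error at most $8sM\tau^{1/q}\rho=\rho/2$. The invariant is preserved.

**Step 4: The number of scans.** There are $J\le K\log(2d/\theta)$ epochs. Number them $j=0,\dots,J-1$ from the last, so that $\rho>2^j\theta$ in epoch $j$. Condition (11) follows from entrywise accuracy $\eta_j=c2^j\theta d^{-2/q}$.

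Given the earlier batches, the matrices $F_a$ are fixed and satisfy (8). Apply Lemma 4 with $\alpha'=\alpha2^{-j-1}/L$. The bias allowed in the theorem contributes at most $\eta_j/2$, because $2/q\le\varepsilon$. It therefore suffices to use batches of size
$$
m_j=\big\lceil K(j+1)\log(2d/\alpha)\,(1+\eta_j^{-2}+\sqrt d\,\eta_j^{-1})\big\rceil .
$$
The failure probabilities sum to at most $\alpha$. The total number of scans is
$$
2L\sum_jm_j\le K\log(2d/\alpha)\big(J^2+d^{4/q}\theta^{-2}+d^{1/2+2/q}\theta^{-1}\big).
$$
Since $J^2\le Kd^{4/q}\theta^{-2}$ and $5/q\le\varepsilon$, this is covered by (4). Each of the $LJ$ steps takes polynomial time. ∎

### B.2 Proof of Proposition 1

Take $W_1=I$ and $W_a=Q$ for $a\ge2$, where $Q$ is a Haar orthogonal matrix, and take $L_a=I$. Reveal the noise-free pairs $(\xi_i,Q\xi_i)$. Given these pairs, $Q$ acts on the orthogonal complement of the $\xi_i$ as a uniformly random isometry between two spaces of dimension $d-n$. This isometry has mean zero and squared Frobenius norm $d-n$. So the Bayes risk for $C_{12}=Q^T$ is at least $d-n$. ∎

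### B.3 Proof of Corollary 1

The maps $z\mapsto\Theta_a(z)$ are Lipschitz in operator norm. It therefore suffices to attain accuracy $\theta/2$ on a grid of $K/\theta$ points in $\mathcal Z$. For a grid point $z$, use the scans with $|Z_i-z|\le h$, where $h=c\sqrt\theta\,d^{-\varepsilon/4}$.

Given their indices, these scans are independent, identically distributed and sub-Gaussian. The window is symmetric and the density is Lipschitz, so $Z-z$ has conditional mean $O(h^2)$. By Taylor's theorem, the inter-subject covariances in the window are within $Kh^2$ of $W_a(z)W_b(z)^T$.

By the Chernoff bound, all windows contain at least a constant multiple of $nh$ scans, with probability at least $1-\alpha/2$. Now apply Theorem 1 with exponent $\varepsilon/2$, accuracy $\theta/2$ and failure probability $c\alpha\theta$, and take a union bound. ∎

### B.4 Proof of Theorem 2

Let $\hat{\mathcal L}$ be the criterion (5), and let $\mathcal L$ be the same criterion with the true covariances. Put $A_a=W_a^T\Omega_aW_a$, whose spectrum lies in $[M^{-2},M^2]$. Apply (F3) to each pair $(A_a,A_b)$, and then (F4), to obtain
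$$
\begin{aligned}
\mathcal L(\Omega)-\mathcal L(\Theta)&=\sum_{a<b}\sum_{i,l}\pi_{il}\{x_iy_l-1-\log(x_iy_l)\}\\
&\ge c\sum_{a<b}\|\log A_a+\log A_b\|_F^2\ \ge\ c\sum_a\|\Omega_a-\Theta_a\|_F^2 .
\end{aligned}\tag{14}
$$

Let $m=\lfloor n/2\rfloor$ and $\nu=\sqrt{m+d}/m$. By the standard bound on the norm of a Gaussian matrix, with probability at least $1-e^{-d}/2$ all sample inter-subject covariances have operator norm at most $K(1+d/m)$. Their rank is at most $\min(m,d)$, so their Frobenius norm is then at most $K\sqrt{d(1+d/m)}$.

For a fixed matrix $H$, the Hanson–Wright inequality gives, with probability at least $1-2e^{-t}$,
$$
|\langle\hat C-C,H\rangle|\le K\big(\|H\|_F\sqrt{t/m}+\|H\|\,t/m\big).
$$
Each summand of $\hat{\mathcal L}-\mathcal L$ equals $\langle\hat C-C,\Omega_a\hat C'\Omega_b\rangle+\langle\hat C'-C,\Omega_aC\Omega_b\rangle$, where $C=C_{ab}$. Condition on $\hat C'$ in the first term. For fixed $\Omega$, this gives $|\hat{\mathcal L}-\mathcal L|\le K(\nu\sqrt{dt}+\nu^2t)$, outside a further event of probability $12e^{-t}$.

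The set $\mathcal U_{s,M}^3$ has an entrywise $(nd)^{-4}$-net of cardinality at most $\exp\{Ksd\log(nd)\}$. On the event above, moving to the nearest point of the net changes $\hat{\mathcal L}-\mathcal L$ by at most $Kn^{-4}$. Taking $t=Ksd\log(nd)$ yields
$$\sup_\Omega|\hat{\mathcal L}-\mathcal L|\le Kd(\delta+\delta^2),\qquad \delta=\nu\sqrt{s\log(nd)} .$$
For $\delta\le1$, the theorem follows from (14). For $\delta>1$, it follows from the eigenvalue bounds. ∎

## Appendix C. Proof of Technical Lemmas in Appendix B

### C.1 Proof of Lemma 1

Let $\psi(x)=(x-1/x)^{q/2}$, so that $\phi=\psi^2$. Recall that $q/2$ is odd. We first prove a scalar inequality of Stroock–Varopoulos type:
$$
(xy-1)\{\chi(x)+\chi(y)\}\ge\tfrac14\{\psi(x)+\psi(y)\}^2\qquad(x,y>0). \tag{15}
$$

Put $\Psi(u)=\psi(e^u)=(2\sinh u)^{q/2}$ and $\Xi(u)=\chi(e^u)=2\Psi(u)\Psi'(u)$. Both functions are odd. Since $\Psi\Psi''\ge0$ and $\Psi'\ge|\Psi|$,
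$$
\Xi'\ge2(\Psi')^2\ge2|\Psi|\Psi'=(\Psi|\Psi|)' .
$$
Integrate between $u$ and $v$. The first bound and the Cauchy–Schwarz inequality give
$$|u-v|\,|\Xi(u)-\Xi(v)|\ge2\{\Psi(u)-\Psi(v)\}^2 .$$
The second bound and the inequality $\big|w|w|-w'|w'|\big|\ge(w-w')^2/2$ give
$$|\Xi(u)-\Xi(v)|\ge\{\Psi(u)-\Psi(v)\}^2/2 .$$
Moreover, $e^{u-v}-1$ has the same sign as $\Xi(u)-\Xi(v)$, and its magnitude is at least $\min(1,|u-v|)/2$. Taking $x=e^u$ and $y=e^{-v}$ proves (15).

Now $G_a\chi(B_a)G_a^T=A_a\chi(A_a)$. By (7),
$$
\sum_a\langle\chi(B_a),R_a\rangle=\frac12\sum_{a\ne b}\big[\operatorname{tr}\{A_a\chi(A_a)A_b\}-\operatorname{tr}\chi(A_a)\big].
$$
By (F3), the terms $(a,b)$ and $(b,a)$ add up to $\sum_{i,l}\pi_{il}(x_iy_l-1)\{\chi(x_i)+\chi(y_l)\}$. By (15) and (F3), this is at least $\frac14\|\psi(A_a)+\psi(A_b)\|_F^2$. Fact (F4) then bounds the total below by $\frac18\sum_a\|\psi(A_a)\|_F^2=\Phi/8$. ∎

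### C.2 Proof of Lemma 2

By rescaling, we may assume that $r=1$. No constant below depends on $\mathbb I$. Let $\mathcal K$ be the set of symmetric matrices with spectrum in $\mathbb I$ and Schatten $q$-norm at most one. We first show that linear functions on $\mathcal K$ can be nearly maximized by sparse matrices.

**Claim.** *Let $\eta\in(0,1)$, and let $H$ be symmetric with $|H|_p\le1$. One can compute a symmetric matrix $Y$, whose sparsity depends only on $(q,\eta)$, such that $Y$ has spectrum in $\mathbb I$, $\|Y\|_q\le2$, and $\langle H,Y\rangle\ge\langle H,R\rangle-\eta$ for all $R\in\mathcal K$.*

**Removing small entries.** Let $w_j=|H_{j\cdot}|_p$, so that $\sum_jw_j^p\le1$. Let $\beta<1$ be the reciprocal of a large integer. Delete every entry with $|H_{jl}|\le\beta\max(w_j,w_l)$.

Consider the deleted entries with $w_j\ge w_l$. Those in row $j$ have squared $\ell_2$ norm at most $(\beta w_j)^{2-p}w_j^p$. By (F1), they form a matrix of Schatten $p$-norm at most $\beta^{1-p/2}$. The same argument, applied to columns, handles the other deleted entries.

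The remaining matrix is $\beta^{-2}$-sparse. Each of its nonzero entries satisfies
$$\beta\max(w_j,w_l)<|H_{jl}|\le\min(w_j,w_l).$$

**Separating scales.** Give each index with $w_j>0$ the level $\lfloor\log_{1/\beta}w_j\rfloor$. The remaining entries join equal or adjacent levels. As in the shifting method of Hochbaum and Maass (1985), group the levels into runs of length $1/\beta$. There are $1/\beta$ possible offsets, and each entry joins two different runs for at most one of them. For the best offset, such entries have entrywise $p$-norm at most $\beta^{1/p}$. Delete them, and call the result $H_0$.

By (F1), we can fix $\beta=\beta(q,\eta)$ so that
$$
\|H-H_0\|_p\le2\beta^{1-p/2}+\beta^{1/p}\le\eta/8,\qquad \|H_0\|_p\le1 .
$$
The matrix $H_0$ is block diagonal, with one block for each run. Let $\omega_D$ be the largest $w_j$ in a block $D$. That block has operator norm at most $\beta^{-2}\omega_D$. Also $w_j\ge\beta^{1/\beta}\omega_D$ for $j\in D$, and therefore
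$$
\sum_D|D|\,\omega_D^p\le\beta^{-p/\beta}. \tag{16}
$$

**A dense maximizer.** For $\mu\ge1$, let $f_\mu(h)$ be the point of $\mathbb I$ nearest to $\mu\operatorname{sign}(h)|h|^{p-1}$. It maximizes $hx-|x|^q/(q\mu^{q-1})$ over $x\in\mathbb I$. Let $\mu$ be the largest number in $[1,8/\eta]$ such that $Y_0=f_\mu(H_0)$ satisfies $\|Y_0\|_q\le1$. The value $\mu=1$ is feasible because $(p-1)q=p$.

Let $R\in\mathcal K$. In an eigenbasis of $H_0$, the diagonal entries of $R$ lie in $\mathbb I$ and have $\ell_q$ norm at most one. Hence
$$
\langle H_0,R\rangle\le\langle H_0,Y_0\rangle+\frac{1-\|Y_0\|_q^q}{q\mu^{q-1}}\le\langle H_0,Y_0\rangle+\frac\eta8 .
$$
The last step holds because either $\|Y_0\|_q=1$ or $\mu=8/\eta$.

**A sparse maximizer.** On each block $D$, replace $f_\mu$ by its Bernstein polynomial of degree $m$ on the interval $[-\beta^{-2}\omega_D,\beta^{-2}\omega_D]$. Let $Y$ be the resulting matrix, with zero rows where $w_j=0$. It is $(1+\beta^{-2})^m$-sparse. The values of a Bernstein polynomial are averages of values of the function, so $Y$ has spectrum in $\mathbb I$.

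The function $f_\mu$ is Hölder continuous with exponent $p-1$ and constant $2\mu$. The approximation error on block $D$ is therefore at most $2\mu(\beta^{-2}\omega_D/\sqrt m)^{p-1}$. By (16),
$$\|Y-Y_0\|_q^q\le K(q,\eta)\,m^{-p/2}.$$
Choose $m$ so that $\|Y-Y_0\|_q\le\eta/8$. Then $\|Y\|_q\le2$, and
$$
\langle H,Y-R\rangle=\langle H_0,Y_0-R\rangle+\langle H_0,Y-Y_0\rangle+\langle H-H_0,Y-R\rangle\ge-\frac\eta8-\frac\eta8-\frac{3\eta}8 .
$$
This proves the claim.

**Frank–Wolfe iteration.** Let $\Lambda(V)=|V-\hat R|_q^2$. The squared $\ell_q$ norm is smooth, in the sense that
$$\Lambda(V+U)\le\Lambda(V)+\langle\nabla\Lambda(V),U\rangle+(q-1)|U|_q^2 .$$
Its gradient satisfies $|\nabla\Lambda(V)|_p=2|V-\hat R|_q$.

Start at $V=0$. Apply the claim to $H=-\nabla\Lambda/|\nabla\Lambda|_p$ with $\eta=\delta^2/8$, stopping if the gradient is zero. Update $V\leftarrow(1-\lambda)V+\lambda Y$, where $\lambda=\delta^2/(16q)$. Repeat this $\lceil\lambda^{-1}\log(4/\delta^2)\rceil$ times. The output has sparsity depending only on $(q,\delta)$. By convexity, it has spectrum in $\mathbb I$ and satisfies $\|V\|_q\le2$.

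Suppose that $R\in\mathcal K$ and $|\hat R-R|_q\le\delta$. By (F1), we have $\Lambda(0)\le4$, $|\nabla\Lambda(V)|_p\le8$ and $|Y-V|_q\le4$. The claim and the convexity of $\Lambda$ give
$$\langle\nabla\Lambda(V),Y-V\rangle\le\Lambda(R)-\Lambda(V)+\delta^2 .$$
So each update satisfies $\Lambda(V^+)\le(1-\lambda)\Lambda(V)+3\lambda\delta^2$. At the end, $\Lambda(V)\le4\delta^2$, and hence $|V-R|_q\le3\delta$. ∎

### C.3 Proof of Lemma 3

We drop the index $a$.

(i) The matrix $D=\hat\Theta-\Theta$ is $2s$-sparse, with $\|D\|_*\le K$. Write $g(x)=1+\int e^{iux}\tilde g(u)\,du$, where $\tilde g$ is a Schwartz function. By Duhamel's formula,
$$
U:=g(\hat\Theta)-g(\Theta)=\int\!\!\int_0^1iu\,\tilde g(u)\,e^{ivu\hat\Theta}\,D\,e^{i(1-v)u\Theta}\,dv\,du .
$$
Thus $\|U\|_*\le K$. Restrict $u$ to a large bounded interval, replace the exponentials by Taylor polynomials, and take real parts. Since $\|\hat\Theta\|,\|\Theta\|\le sM$, this approximates $U$ in $\|\cdot\|_*$ by a combination of products $\hat\Theta^jD\Theta^l$ of bounded degree. So $U$ is compressible.

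Since $g(\Theta)=\Sigma^{-1/2}$,
$$
B-I=U\Sigma^{1/2}+\Sigma^{1/2}U+U\Sigma U .
$$
This is compressible, because $\Sigma$ and $\Sigma^{1/2}$ are continuous functions of $\Theta$. Finally, $B\succeq(2M^2)^{-1}I$, so $\operatorname{tr}\phi(B)\le(1+2M^2)^q\|B-I\|_q^q\le K\rho^q$.

(ii) Let $e_j=\max_l|A_{jl}-\Theta_{jl}|$. By (F1), $\sum_je_j^q\le\|A-\Theta\|_q^q$. A kept entry has error at most $e_j$, and clipping does not increase it.

Suppose that $\Theta_{jl}\ne0$ but $A_{jl}$ is not among the $s$ largest entries of row $j$. Then one of those $s$ entries is a zero of $\Theta$. Hence $|A_{jl}|\le e_j$ and $|\Theta_{jl}|\le2e_j$.

So $\mathrm{Trim}(A)-\Theta$ is $2s$-sparse, with entries bounded by $2\max(e_j,e_l)$. Each of its $2s$ parts in (F2) has norm at most $4(\sum_je_j^q)^{1/q}$, which gives the result. ∎

### C.4 Proof of Lemma 4

Fix $a\ne b$. Let $P=F_a^T\hat C_{ab}F_b$ and $P'=F_a^T\hat C'_{ab}F_b$, and let $O$ be their common mean. For fixed vectors $u$ and $v$, the quantity $u^T(P-O)v$ is an average of $m$ centered products of sub-Gaussian variables. By Bernstein's inequality, its magnitude is at most $K|u|_2|v|_2\sqrt{\ell/m}$, except with probability $\alpha'/(18d^2)$. The same holds for $P'$.

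Applying this bound to the entries of $P'$ shows that its rows have norm at most $K(1+\sqrt{d\ell/m})$. Next, write
$$
(PP'^T-OO^T)_{jl}=\langle P_{j\cdot}-O_{j\cdot},P'_{l\cdot}\rangle+\langle O_{j\cdot},P'_{l\cdot}-O_{l\cdot}\rangle .
$$
Apply the bound to the first term conditionally on $P'$, and to the second term directly. The total is at most $K(\sqrt{\ell/m}+\sqrt d\,\ell/m)$. We have used $3d^2$ events for each of six ordered pairs. Finally, replacing $O$ by $G_a^TG_b$ changes $OO^T$ by at most $K\zeta$ in operator norm. ∎

## Appendix D. Proof of Results in Section 3.2

### D.1 Proof of Theorem 3

On the event $\|\hat\Theta_1-\Theta_1\|\le\theta/3$, the graph $\hat G$ contains no false edge, and it contains every edge of magnitude at least $\theta$. All the statements follow by monotonicity. ∎

### D.2 Proof of Theorem 4

Let $\Omega^1$ have unit diagonal, entries $\Omega^1_{1l}=\Omega^1_{l1}=\theta$ for $2\le l\le k+2$, and zeros elsewhere. Let $\Omega^0=\Omega^1+\theta vv^T$, where $v=(1,-1,0,\dots,0)^T$. This removes the edge $(1,2)$, so $\Omega^0$ satisfies $H_0$ and $\Omega^1$ satisfies $H_1(\theta)$. Both matrices have spectrum in $[3/4,7/4]$.

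**Proof of (ii).** Compare the model $W_1=W_2=I$ with the model $W_1=(\Omega^1)^{-1/2}$, $W_2=(\Omega^1)^{1/2}$. In each, take $L_a=2I-\Sigma_a$. The matrix $(\Omega^1)^{-1}$ is $(k+2)$-sparse, so both models satisfy Assumption 1. In both, each subject has covariance $2I$ and $C_{12}=I$. The data therefore have the same law, although the first model satisfies $H_0$ and the second satisfies $H_1(\theta)$.

**Proof of (i).** Since $\Omega^0-\Omega^1$ has rank one, there is a matrix $\Gamma$ such that
$$
(\Omega^1)^{-1}=\Gamma\Gamma^T,\qquad(\Omega^0)^{-1}=\Gamma\operatorname{diag}(\omega_0^2,1,\dots,1)\Gamma^T,
$$
where $\omega_0^2=\{1+\theta v^T(\Omega^1)^{-1}v\}^{-1}$. In particular, $0\le1-\omega_0\le3\theta$. For $\omega\in\{\omega_0,1\}$, take
$$
W_1=\Gamma\operatorname{diag}(\omega,1,\dots,1),\qquad L_1=\Gamma\operatorname{diag}(2-\omega^2,1,\dots,1)\Gamma^T .
$$
For all $a\ge2$, take $L_a=I$ and $W_a=Q$, with one Haar orthogonal matrix $Q$. These models satisfy Assumption 1. It suffices to show that the two laws of the data, averaged over $Q$, have total variation distance $\mathrm{TV}\le0.1$.

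Stack the vectors $\Gamma^{-1}X^{(1)}_i$ as the rows of an $n\times d$ matrix $\mathbf x$, with columns $x_l$. Stack the stimulus vectors likewise in a matrix $\mathbf y$, with columns $y_l$. The entries of $\mathbf x$ are independent $N(0,2)$ under both hypotheses. Given $\mathbf x$, we can write
$$
y_1=\frac\omega2x_1+\sqrt{1-\omega^2/2}\;z_1,\qquad y_l=\frac12x_l+\frac1{\sqrt2}z_l\quad(l\ge2), \tag{17}
$$
where the $z_l$ are independent $N_n(0,I)$ vectors.

If $\mathbf x$ and $\mathbf y$ are both revealed, only $n$ bivariate normal pairs depend on $\omega$. Each has Kullback–Leibler divergence at most $K\theta^2$. By Pinsker's inequality,
$$
\mathrm{TV}\le K\theta\sqrt n. \tag{18}
$$

We next obtain a second bound when $n\le d/4$. Given $(\mathbf x,\mathbf y)$, the law of $\mathbf yQ^T$ depends only on $\mathbf y\mathbf y^T$. Hence the data of all $N$ subjects can be simulated from $(\mathbf x,\mathbf y\mathbf y^T)$, without knowledge of $\omega$.

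Given $\mathbf x$, rotate the columns $y_2,\dots,y_d$ so that the last $d-1-n$ of them have mean zero. This gives
$$
\mathbf y\mathbf y^T=y_1y_1^T+P+U/2 .
$$
Here the joint law of $(\mathbf x,z_1,P)$ does not depend on $\omega$. The matrix $U$ is an independent standard $n\times n$ Wishart matrix with $d-1-n$ degrees of freedom.

Condition on $(\mathbf x,z_1,P)$. The two laws of $\mathbf y\mathbf y^T$ then differ by a symmetric shift $\Delta$ of rank at most two. By (17),
$$\mathbb E\|\Delta\|_1\le K\theta\,\mathbb E(|x_1|_2+|z_1|_2)^2\le K\theta n .$$

Consider a shift of $U$ by $\lambda uu^T$, where $u$ is a unit vector, and work in an orthonormal basis that starts with $u$. Given all the other entries, $U_{11}$ is a constant plus a $\chi^2_{d-2n}$ variable (Muirhead, 1982, Theorem 3.2.10). Its density is unimodal and bounded by $K/\sqrt d$. So the shift changes the law of $U$ by at most $K|\lambda|/\sqrt d$ in total variation. Applying this to the two eigenvalues of $\Delta$ gives
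$$
\mathrm{TV}\le K\theta n/\sqrt d\qquad(n\le d/4). \tag{19}
$$

Finally, suppose that $n\le c(\theta^{-2}+\sqrt d/\theta)$. If $n\le2c\theta^{-2}$, use (18). Otherwise $n\le2c\sqrt d/\theta$, and we use (19) if $n\le d/4$. In the remaining case $\sqrt d<2\sqrt n$, so $\theta\sqrt n\le4c$ and (18) applies again. For a small universal $c$, we obtain $\mathrm{TV}\le0.1$ in every case. ∎
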